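# Convexity-preserving decomposition of convex MINLP can require exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition-based outer approximation works with convex constraints that are split into small blocks. A sparse factorable constraint can always be split, but the pieces need not be convex. We show that convex pieces can be exponentially expensive. For every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $N$. A random construction gives a polynomial $f$ of degree six in $N$ variables whose Hessian adjacency graph has bounded degree and whose Hessian lies between $(1-\eta)I$ and $(1+\eta)I$ on $[-1,1]^N$. Consider convex extended formulations of $f(x)\le t$ with continuous auxiliary variables and error at most $\delta N$ on the whole box. If the blocks have bounded size, there are $2^{\Omega(N)}$ of them. If there are polynomially many blocks, one has size $\Omega(N/\log N)$. A semidefinite formulation has size $2^{\Omega(N)}$. The exponential bounds are optimal up to the constant in the exponent. In contrast, a bounded condition number guarantees small convex blocks when the Hessian graph lies in a grid of fixed dimension.

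**Keywords** Convex MINLP · Decomposition method · Block-separable reformulation · Outer approximation · Extension complexity

## 1 Introduction

Outer approximation (OA) solves a convex mixed-integer nonlinear program (MINLP) by replacing its nonlinear constraints with supporting hyperplanes. The number of hyperplanes needed for a given accuracy can grow exponentially with the number of variables in a constraint. Solvers therefore try to express large constraints through small ones.

The algorithm DECOA of Muts, Nowak and Hendrix [19] is built on this idea. Its blocks are the connected components of the Hessian adjacency graph, and instances with a single component are excluded from its experiments. The authors point out that auxiliary variables give blocks of any prescribed size, but that convexity may be lost. This paper asks whether a better reformulation could always keep it at moderate cost.

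### 1.1 Known results

#### 1.1.1 Convex reformulations

Splitting a separable convex constraint can save exponentially many cuts [14,25]. A convex quadratic constraint becomes separable after a linear change of variables, and it has small polyhedral approximations in an extended space [3]. Lubin et al. [18] found that a handful of cones represent all convex instances of a standard benchmark library. Griewank and Toint [12] studied when the elements of a partially separable convex function can be convexified without auxiliary variables.

#### 1.1.2 Lower bounds

Extended formulations correspond to factorizations of slack matrices [11,26]. This leads to lower bounds for polyhedral approximations of spectrahedra [6,10]. It also shows that neighborly cones have no exact formulation with low-dimensional blocks [23].

Lee, Raghavendra and Steurer [17] derived semidefinite size bounds from sum-of-squares degree bounds. Exponential bounds have recently been obtained for the perfect matching polytope [21] and for constraint satisfaction problems [15]; see also [9]. These results concern combinatorial polytopes or cones with a rich facial structure. To our knowledge, no superpolynomial bound was known for a polynomial of bounded degree and bounded condition number, even for linear formulations.

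### 1.2 The new result

We construct a sparse polynomial $f$ of degree six whose Hessian on $[-1,1]^N$ is as close to the identity as we wish. Projected gradient descent minimizes it at a linear rate with $O(N)$ work per step. It also has a nonconvex separable reformulation with $O(N)$ univariate terms.

Theorem 1 considers convex reformulations of $f(x)\le t$ whose error on the box is at most $\delta N$. Suppose that there are $q$ auxiliary binary variables and $|K|$ blocks. Each block is an arbitrary convex set of dimension at most $d$ or a semidefinite cone of order at most $r$. Then, for large $N$,
$$r\,\big(2^{q+1}d\,|K|\big)^d\ \ge\ 2^{cN},$$
where $c,\delta>0$ do not depend on $N$. Thus, among continuous reformulations with polynomially many blocks, leaving the constraint undivided gives the best worst-case block size up to a logarithmic factor.

The proof uses a linear functional that is nonnegative on low-degree squares but negative on the gap between $f$ and its tangent planes. The polynomial and this functional are the main new ingredients. The passage from degree to size goes back to [17], and we claim no priority for its exponential form in view of [9,15,21]. We prove the version that we need, which allows arbitrarily weak noise.

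### 1.3 Outline of the paper

Section 2 defines convex reformulations, and Sect. 3 constructs the polynomial. Section 4 proves the lower bound. Section 5 treats Hessian graphs that do allow small blocks. Section 6 discusses limitations and open questions.

## 2 Convex block-separable reformulations

Let $f$ be convex on $[-1,1]^N$. Its *Hessian adjacency graph* joins two distinct variables if their mixed second derivative is not identically zero.

A *convex reformulation* of $f(x)\le t$ with *accuracy* $\varepsilon$ is a system
$$(x,t,y,\zeta)\in P,\qquad y_k\in G_k\ \ (k\in K),\qquad \zeta\in\{0,1\}^q, \tag{1}$$
where $P$ is an affine subspace and the *blocks* $G_k$ are convex sets. Its projection $\mathcal F$ onto $(x,t)$ must satisfy
$$\{(x,f(x)):x\in[-1,1]^N\}\subseteq \mathcal F\subseteq\{(x,t):x\in[-1,1]^N,\ t\ge f(x)-\varepsilon\}. \tag{2}$$
The reformulation has *type* $(d,r)$, with $d,r\ge1$, if each block has dimension at most $d$ or is a cone $\mathbb S^m_+$ of positive semidefinite matrices of order $m\le r$.

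Linear inequalities and variable bounds count as blocks of dimension one. Equations are not counted, so copy-constraints and dense changes of variables are free. A second-order cone of dimension $m$ is a section of $\mathbb S^m_+$. The coefficients and the low-dimensional blocks need not be computable.

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean and Frobenius norms. For a function $F$ on $\{\pm1\}^n$ with the uniform measure, let $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. Its degree refers to its expansion in the monomials $v_I=\prod_{i\in I}v_i$. The noise operator is $T_\rho F(v)=\mathbb E F(v')$, where the signs $v'_i$ are independent with means $\rho v_i$. It multiplies $v_I$ by $\rho^{|I|}$.

## 3 The constraint

Let $n=\lfloor N/2\rfloor$ and $x=(v,w)\in[-1,1]^n\times[-1,1]^n$. If $N$ is odd, the remaining variable enters only through the term $x_N^2/2$ and is set to zero below.

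The indices of $v$ are called *sites*. We choose a set $\mathcal G\subseteq[n]$ of *groups*. Group $g$ consists of $\Delta$ disjoint *cells* $C_{g1},\dots,C_{g\Delta}$ of five sites each. Their union is $V_g$, and each cell carries a sign $\sigma_{gj}$. Define
$$\phi_g(v)=\frac1{\sqrt\Delta}\sum_{j=1}^\Delta\sigma_{gj}\,v_{C_{gj}},\qquad \phi(v,w)=\sum_{g\in\mathcal G}w_g\phi_g(v),$$
$$f(x)=\tfrac12|x|^2+\kappa\,\phi(v,w),\qquad \kappa=\eta/\log^2\Delta. \tag{3}$$
For $T\subseteq\mathcal G$, a site is *shared* if it lies in at least two groups of $T$. Let $\operatorname{sh}(T)$ count the pairs $(g,i)$ with $g\in T$ and $i\in V_g$ shared.

**Lemma 1** *For every sufficiently large $\Delta$ there is $\delta_0\in(0,1)$ such that, for all large $n$, the groups and signs can be chosen with these properties:*

*(a) $|\mathcal G|\ge n/2$, and each site lies in at most $10\Delta$ cells.*

*(b) $\operatorname{sh}(T)\le2.2|T|$ whenever $|T|\le\delta_0n$.*

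*(c) The operator norm of $\nabla^2\phi$ is at most $\log^2\Delta$ on the box.*

*Proof* Choose the signs and the sites $i(g,j,l)$, for $g\in[n]$, $j\in[\Delta]$, $l\in[5]$, independently and uniformly. Keep group $g$ if its $5\Delta$ sites are distinct and none of them is chosen more than $10\Delta$ times in total. A group is discarded with probability at most $25\Delta^2/n+5\Delta e^{-5\Delta/3}\le1/10$. Hence (a) holds with probability at least $4/5$.

For (b), reveal the sites of $t$ given groups one at a time. More than $1.1t$ of them repeat an earlier site with probability at most $2^{5\Delta t}(5\Delta t/n)^{1.1t}$. A union bound over the groups gives $(C_\Delta(t/n)^{0.1})^t$, with $C_\Delta$ depending only on $\Delta$. For small $\delta_0$, the sum over $1\le t\le\delta_0n$ tends to zero. Since $\operatorname{sh}(T)$ is at most twice the number of repetitions, (b) follows.

For (c), put $i(g,j,0)=g$. The bilinear form $\sqrt\Delta\,\nabla^2\phi$ is a sum of 30 expressions
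$$J=\sum_{g\in\mathcal G}\sum_{j}\sigma_{gj}\prod_{m=0}^5h^m_{i(g,j,m)}.$$
In each, two vectors $h^l,h^{l'}$ are the arguments of the form and the other four lie in $[-1,1]^n$. Fix $l\ne l'$.

Let $A,A'\subseteq[n]$ be nonempty, with smaller size $s$ and larger size $t$. Before any group is discarded, the number of pairs $(g,j)$ with $i(g,j,l)\in A$ and $i(g,j,l')\in A'$ is binomial with mean $\mu=\Delta st/n$. It exceeds $E=8\mu+6t\log\Delta$ with probability at most
$$(e\mu/E)^E\le\min\{1/e,\Delta t/n\}^{6t\log\Delta}.$$
There are at most $(en/t)^{2t}$ pairs of sets for each $t$. The union bound is at most $(e^2/\Delta^2)^t$ for $t\ge n/\Delta^2$. For smaller $t$ it is at most $(t/n)^t$, because then $\Delta t/n\le\sqrt{t/n}$. With probability tending to one, the corresponding count $E'$ over the kept groups therefore always satisfies $E'\le\min\{E,10\Delta s\}$.

Next apply Hoeffding's inequality to the signs, for all $3^{6n}$ choices of $h^m\in\{0,\pm1\}^n$. Except with probability $2\cdot3^{6n}e^{-8n}$, we get
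$$|J|\le\min\{E',4\sqrt{nE'}\}$$
whenever $h^l,h^{l'}$ are supported on $A,A'$. By multilinearity this extends to entries in $[-1,1]$. If $E'\le16\mu$, then $|J|\le16\sqrt{\Delta st}$. Otherwise $E'\le12t\log\Delta$, which we combine with $E'\le10\Delta s$. In both cases
$$|J|\le\min\{16\sqrt{\Delta\log\Delta}\,\sqrt{st},\ 10\Delta s\}. \tag{4}$$

We finish by a dyadic decomposition, as in [5]. For unit vectors $h^l,h^{l'}$, let $A_a,A'_a$ be the sets where their absolute values lie in $(2^{-a-1},2^{-a}]$. Then $\sum_a4^{-a}|A_a|\le4$, and likewise for $A'_a$. By the first bound in (4) and Cauchy–Schwarz, the pairs of levels with $|a-a'|\le\lceil\log_2\Delta\rceil$ contribute $O(\sqrt\Delta\log^{3/2}\Delta)$. By the second bound, the others contribute at most $80$. The norm of $\nabla^2\phi$ is thus $O(\log^{3/2}\Delta)$, which gives (c). □

We fix such a choice. Then $f$ has degree six, its Hessian graph has degree at most $50\Delta$, and
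$$(1-\eta)I\preceq\nabla^2f(x)\preceq(1+\eta)I,\qquad x\in[-1,1]^N. \tag{5}$$
In particular $0\le f\le N$ on the box. By polarization, each monomial of $\phi$ is a linear combination of 32 sixth powers of linear forms. This gives the nonconvex separable reformulation with $O(N)$ terms.

## 4 Proof of the lower bound

Lemma 2 turns a reformulation into a factorization. Lemmas 3–5 approximate the factors by low-degree squares. Lemmas 6 and 7 construct a functional that is nonnegative on such squares. Theorem 1 combines these results.

### 4.1 The slack matrix

For $X$ and $Y$ in finite subsets of the box, define
$$S(X,Y)=f(X)-f(Y)-\nabla f(Y)^T(X-Y)+\varepsilon. \tag{6}$$

**Lemma 2** *If (1) has type $(d,r)$ and accuracy $\varepsilon$, then $S$ is a sum of at most $2^q|K|$ nonnegative matrices. Each has rank at most $d+1$, or has the form $\operatorname{tr}(A(X)B(Y))$ with $A(X),B(Y)\in\mathbb S^{r+1}_+$.*

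*Proof* We follow the argument of [11]. Fix a feasible $\zeta$, and let $Z$ be the convex set of feasible $(x,t,y)$. Replace each low-dimensional block by the projection of $Z$ onto it. Replace each semidefinite block by its smallest face containing that projection; this face is again a semidefinite cone. A relative interior point of $Z$ now lies in the relative interior of every block.

By (2), the affine function $t-f(Y)-\nabla f(Y)^T(x-Y)+\varepsilon$ is nonnegative on $Z$. Lagrange multipliers for affine constraints exist when the optimal value is finite and a feasible point lies in the relative interior of the domain [22, Theorem 28.2]. Hence this function agrees on $Z$ with an affine function that is nonnegative on $\mathbb R^{N+1}\times\prod_kG_k$. The latter can be written as $\sum_k\ell_{\zeta,k,Y}(y_k)$, with each term affine and nonnegative on its block.

Choose a feasible point $(X,f(X),y(X),\zeta(X))$ for each $X$. Then
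$$S(X,Y)=\sum_{\zeta,k}\mathbf 1[\zeta(X)=\zeta]\;\ell_{\zeta,k,Y}(y_k(X)).$$
A block of dimension at most $d$ gives rank at most $d+1$. On a semidefinite cone, a nonnegative affine function has the form $\operatorname{tr}(By_k)+b$ with $B\succeq0$ and $b\ge0$. □

### 4.2 Approximation by squares

A function $\Sigma:\{\pm1\}^n\to\mathbb S^r_+$ is a *$D$-square* if $\Sigma=F^TF$ for a matrix polynomial $F$ of degree at most $D$, with any number of rows. The $D$-squares form a convex cone.

Let $m$ be the number of sets $I\subseteq[n]$ with $|I|\le D$, and let $V(v)$ stack the corresponding matrices $v_I\,\mathrm{Id}_r$. Every $D$-square has the form
$$\Sigma=V^T\Gamma V,\qquad\Gamma\succeq0,\qquad\operatorname{tr}\Gamma=\mathbb E\operatorname{tr}\Sigma,\qquad V^TV=m\,\mathrm{Id}_r. \tag{7}$$
In particular $\operatorname{tr}\Sigma(v)\le m\,\mathbb E\operatorname{tr}\Sigma$.

We use that $A\mapsto A^a$ is operator increasing for $0\le a\le1$ and operator decreasing for $-1\le a\le0$ [4]. We also use Bonami's inequality $\|F\|_4\le3^{j/2}\|F\|_2$ for degree at most $j$ [20]. It extends to matrices by the triangle inequality in $L^2$, applied to the squared entries.

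**Lemma 3** *Let $1<p\le2$, $\theta=\sqrt{p-1}/144$ and $B:\{\pm1\}^n\to\mathbb S^r_+$. There is $\Gamma\succeq0$, with $r\times r$ submatrices $\Gamma_{IJ}$ for $I,J\subseteq[n]$, such that*
$$T_\theta B(v)=\sum_{I,J}6^{-|I|-|J|}v_Iv_J\Gamma_{IJ},\qquad\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}B^p.$$

*Proof* It suffices to treat $n=1$. Indeed, apply that case to the first coordinate for each value of the others, and then apply induction to the resulting function with values in $\mathbb S^{2r}_+$. By compactness we may also assume $B(\pm1)\succ0$.

Write $B(\pm1)=A\pm H$ and $A_t=A+tH$. Put
$$F_0=\tfrac12(A_\theta^{1/2}+A_{-\theta}^{1/2}),\qquad F_1=\tfrac12(A_\theta^{1/2}-A_{-\theta}^{1/2}),\qquad\Gamma=[F_0,\ 6F_1]^T[F_0,\ 6F_1].$$
The required identity holds because $T_\theta B(v)=(F_0+vF_1)^2$. Since $F_0^2+F_1^2=A$, we have $\operatorname{tr}\Gamma^p=\operatorname{tr}(A+35F_1^2)^p$ and $A+35F_1^2\preceq36A$. Convexity of the trace power and operator monotonicity give
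$$\operatorname{tr}\Gamma^p-\operatorname{tr}A^p\le35p\operatorname{tr}\big((A+35F_1^2)^{p-1}F_1^2\big)\le36^2p\operatorname{tr}(A^{p-1}F_1^2). \tag{8}$$

For $Z\succ0$ let $Q(Z)=\langle H,(Z\otimes I+I\otimes Z)^{p-2}H\rangle$. This function is decreasing and homogeneous of degree $p-2$. In an eigenbasis of $Z$ it equals $\sum_{a,b}H_{ab}^2(\lambda_a+\lambda_b)^{p-2}$.

In an eigenbasis of $A_t$, the derivative $X_t$ of $A_t^{1/2}$ has entries $H_{ab}/(\sqrt{\lambda_a}+\sqrt{\lambda_b})$. For $|t|\le\theta$ we have $A\preceq2A_t$, so
$$\operatorname{tr}(A^{p-1}X_t^2)\le2^{p-1}\operatorname{tr}(A_t^{p-1}X_t^2)\le2^{p-1}Q(A_t)\le2Q(A).$$
The matrix $F_1/\theta$ is the average of $X_t$ over $[-\theta,\theta]$. By Jensen's inequality, (8) is at most $2\cdot36^2p\,\theta^2Q(A)\le p(p-1)Q(A)/4$.

For $|t|\le1$ we have $A_t\preceq2A$, and therefore
$$\frac{d^2}{dt^2}\operatorname{tr}A_t^p=p\sum_{a,b}H_{ab}^2\frac{\lambda_a^{p-1}-\lambda_b^{p-1}}{\lambda_a-\lambda_b}\ge p(p-1)Q(A_t)\ge\tfrac12p(p-1)Q(A).$$
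Here the quotient is read as a derivative for equal eigenvalues. It follows that $\mathbb E\operatorname{tr}B^p-\operatorname{tr}A^p\ge p(p-1)Q(A)/4$. □

**Lemma 4** *Let $\ell\ge1$, $\theta=1/(144\sqrt\ell)$ and $D=e^{1-\ell}n$. If $B:\{\pm1\}^n\to\mathbb S^r_+$ satisfies $\operatorname{tr}B\le a$, there is a $D$-square $\Sigma$ with $\mathbb E\operatorname{tr}\Sigma\le a$ and $\|T_\theta B-\Sigma\|_2\le8ra\,2^{-D}$.*

*Proof* Apply Lemma 3 with $p=1+1/\ell$. Factoring $\Gamma$ gives $T_\theta B=F^TF$, so $|F|^2\le a$. For $j>D$ we have $\binom nj\le e^{\ell j}$. By Hölder's inequality, the part $F_j$ of degree $j$ then satisfies
$$\|F_j\|_2^2=36^{-j}\sum_{|I|=j}\operatorname{tr}\Gamma_{II}\le36^{-j}\Big(r\binom nj\Big)^{1-1/p}a\le ra\,(e/36)^j.$$
Bonami's inequality gives $\|F_j\|_4\le\sqrt{ra}\,2^{-j}$. Hence $E=\sum_{j>D}F_j$ has $\|E\|_4\le2\sqrt{ra}\,2^{-D}$.

Take $\Sigma=(F-E)^T(F-E)$. The trace bound follows from orthogonality. The error bound follows from $T_\theta B-\Sigma=F^TE+E^TF-E^TE$. □

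Lemma 4 requires strong noise. To reach weak noise, we reveal the input through a sequence of faint observations, in the spirit of stochastic localization [8].

**Lemma 5** *For all $\delta_1,\rho\in(0,1)$ there are $C,\gamma>0$, independent of $n$ and $r$, with the following property. If $B:\{\pm1\}^n\to\mathbb S^r_+$ satisfies $\operatorname{tr}B\le a$, then some $\delta_1n$-square $\Sigma$ satisfies*
$$\|T_\rho B-\Sigma\|_2\le Cra\,e^{-\gamma n}.$$

*Proof* Choose $\ell_1\ge64$ with $2e^{1-\ell_1}\le\delta_1$, and put
$$\ell_{j+1}=\ell_j+2\log\ell_j,\qquad D_j=e^{1-\ell_j}n,\qquad\theta_j=1/(144\sqrt{\ell_j}).$$
Then $D_{j+1}=D_j/\ell_j^2$ and $\sum_jD_j\le\delta_1n$. Moreover $\sum_j\theta_j^2=\infty$, because $\ell_j\to\infty$ and $\log\log\ell_{j+1}-\log\log\ell_j\le2/\ell_j$.

Consider first one uniform sign $v$, and let $\mu_0=0$. In step $j$, draw a sign $s$ with conditional mean $(v-\mu_{j-1})/2$. Then draw a sign $y^j$ with conditional mean $\theta_js$, and put $\mu_j=\mathbb E[v\mid y^1,\dots,y^j]$. Given only the earlier observations, both $s$ and $y^j$ are uniform. Bayes' rule gives
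$$\mu_j=\mu_{j-1}+\tfrac12\theta_jy^j(1-\mu_{j-1}^2).$$
Thus $\mathbb E\mu_j^2-\mathbb E\mu_{j-1}^2\ge\theta_j^2(1-\mathbb E\mu_{j-1}^2)^2/4$, and $\mathbb E\mu_j^2\to1$.

Fix $J$ with $\mathbb E\mu_J^2\ge\rho$. Draw a sign $v'$ with conditional mean $\rho\mu_J/\mathbb E\mu_J^2$. It is uniform and has correlation $\rho$ with $v$. Running this process independently in all $n$ coordinates yields
$$T_\rho B(v)=\mathbb E[\Sigma_J\mid v],\qquad\Sigma_J=\mathbb E[B(v')\mid y^1,\dots,y^J].$$

We now remove the observations in reverse order. Let $m_j$ count the subsets of $[n]$ of size at most $D_{j+1}+\dots+D_J$. Suppose that, for each value of $y^1,\dots,y^j$, the function $\Sigma_j$ is a $(D_{j+1}+\dots+D_J)$-square in $v$ with trace at most $a_j=a(m_j\cdots m_J)^2$. This holds for $j=J$.

Fix $y^{<j}$. By (7), $\Sigma_j=V(v)^T\Gamma(y^j)V(v)$, where $\Gamma$ has order $rm_j$ and trace at most $a_j$. Lemma 4 approximates $T_{\theta_j}\Gamma(s)$ by a $D_j$-square $\Sigma'(s)$. Define
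$$\Sigma_{j-1}=V(v)^T\,\mathbb E[\Sigma'(s)\mid v,y^{<j}]\,V(v).$$
Each $s_i$ can be generated by applying an independent random map to $v_i$. Such maps do not increase degrees, so the middle factor is a $D_j$-square in $v$. Hence $\Sigma_{j-1}$ has the required degree, and (7) bounds its trace by $m_jm_{j-1}a_j\le a_{j-1}$.

Since $s$ is uniform given $y^{<j}$, the error under the joint law satisfies
$$\big\|\mathbb E[\Sigma_j\mid v,y^{<j}]-\Sigma_{j-1}\big\|_2\le8rm_j^2a_j2^{-D_j}\le8ra\,(m_j\cdots m_J)^4\,2^{-D_j}.$$
We have $\log m_i\le2D_{i+1}\ell_{i+1}\le D_i/16$. Thus $(m_j\cdots m_J)^4\le e^{D_j/2}$, and the error is at most $8ra\,e^{-D_j/6}$. Conditioning on $v$ and summing over $j$ gives $\|T_\rho B-\Sigma_0\|_2\le8Jra\,e^{-D_J/6}$. Both $J$ and $D_J/n$ depend only on $\delta_1$ and $\rho$. □

### 4.3 The test functional

By Lemma 1(c), nearby points $v,v'$ have nearby vectors $(\phi_g(v))_g$ and $(\phi_g(v'))_g$. We construct a signed joint distribution that violates this. It has uniform marginals and behaves like a probability distribution on low-degree squares.

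Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $M=\lfloor\Delta^{1/100}\rfloor$. Relative to the uniform probability measure on $\mathbb T$, define the density
$$\nu(z)=\frac1M+\Big(1-\frac1M\Big)\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)e^{\mathrm imz}.$$
The sum is the Fejér kernel. Hence $\nu\ge1/M$ and $|\nu'|\le M^2$, and the Fourier coefficients $\hat\nu(m)$ are nonnegative with sum at most $M$. For an integer vector $\xi$, write $\hat\nu(\xi)=\prod_l\hat\nu(\xi_l)$.

Let $u\in\mathbb T^n$ be uniform. Independently, let $z\in\mathbb T^n$ have independent coordinates with density $\nu$. The variables $\omega_i=\int_0^{z_i}\nu(t)\,dt$ are independent and uniform on $\mathbb T$. Put $v(u)=(\operatorname{sign}\sin u_i)_i$, with the value $1$ at zeros of the sine.

**Lemma 6** *Let $\Delta$ be sufficiently large. For each group $g$ there are measurable functions $w_g(u)\in\{0,\pm1\}$ and $\psi_C(u,z)$, one for each cell $C$ of $g$, that involve only the sites of $V_g$. With $\Psi_g=\prod_C(1+\psi_C)-1$, they have these properties:*

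*(a) For each $u$, $\psi_C=\sum_\xi a_\xi\cos(\xi\cdot\omega-\vartheta_\xi)$ with $a_\xi\ge0$ and $\sum a_\xi\le1$. Here $\xi$ ranges over integer vectors supported on $C$ with at least three nonzero entries.*

*(b) For any sites $i,i'$, $\ \mathbb E[\Psi_g\mid u,z_i,z_{i'}]=0=\mathbb E[\Psi_g\mid u+z,z_i,z_{i'}]$.*

*(c) For an absolute constant $c_0\in(0,1]$,*
$$\mathbb E[w_g(u)\phi_g(v(u))]\ge c_0,\qquad\mathbb E[(1+\Psi_g)\,w_g(u)\phi_g(v(u+z))]\le0.$$

*Proof* We omit the index $g$. Define independent uniform angles $c_j\in(-\pi,\pi)$ by
$$e^{\mathrm ic_j}=\sigma_j\prod_{i\in C_j}e^{\mathrm iu_i}.$$
Write $c_j=\pi(2\Phi(Z_j)-1)$, where $\Phi$ is the standard normal distribution function. The $Z_j$ are independent standard normal variables. Put $t=\Delta^{-1/2}\sum_jZ_j$.

If $|t|\le1$, let $w=\operatorname{sign}t$ and replace each $Z_j$ by $Z_j-2t/\sqrt\Delta$. Otherwise, and on the null set where the angles are undefined, let $w=0$ and change nothing. This reflection induces a measure-preserving involution $\tau$ of the angles, with $w\circ\tau=-w$. The shifts $\epsilon_j=\tau(c)_j-c_j$ satisfy $|\epsilon_j|\le6/\sqrt\Delta$.

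Let $\operatorname{med}\xi$ be the median of the five entries of $\xi\in\mathbb Z^{C_j}$. Define
$$\psi_{C_j}=\sum_{\xi\in\mathbb Z^{C_j}}\big(e^{\mathrm i\epsilon_j\operatorname{med}\xi}-1\big)\,\hat\nu(\xi)\prod_{i\in C_j}\frac{e^{-\mathrm i\xi_iz_i}}{\nu(z_i)}.$$
This finite sum is real because the median is odd. It satisfies
$$\mathbb E_z\big[(1+\psi_{C_j})e^{\mathrm i\xi\cdot z}\big]=e^{\mathrm i\epsilon_j\operatorname{med}\xi}\,\hat\nu(\xi),\qquad\xi\in\mathbb Z^{C_j}. \tag{9}$$

For (a), a nonzero median requires at least three nonzero entries. The factor $e^{-\mathrm imz_i}/\nu(z_i)$ has mean zero for $m\ne0$. Thus every frequency of $\psi_{C_j}$ in the variables $\omega$ has at least three nonzero entries.

For $|m|<M$, this factor is bounded by $M$, and its derivative in $\omega_i$ is bounded by $2M^5$. By Cauchy–Schwarz and Parseval, its Fourier coefficients have absolute sum at most $5M^5$. For $\psi_{C_j}$ the absolute sum is therefore at most $|\epsilon_j|M\cdot M^5\cdot(5M^5)^5$. This is below one for large $\Delta$. Taking real parts gives (a).

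The first identity in (b) follows from (a), since the cells are disjoint. For the second, take $\alpha,\xi\in\mathbb Z^{V_g}$ with $\xi$ supported on $\{i,i'\}$. Denote their restrictions to $C_j$ by $\alpha^j,\xi^j$. By (9),
$$\mathbb E\big[(1+\Psi)e^{\mathrm i\alpha\cdot(u+z)+\mathrm i\xi\cdot z}\big]=\hat\nu(\alpha+\xi)\,\mathbb E\Big[e^{\mathrm i\alpha\cdot u}\prod_je^{\mathrm i\epsilon_j\operatorname{med}(\alpha^j+\xi^j)}\Big].$$
Conditioning on $c$ shows that this vanishes unless each $\alpha^j$ has five equal entries, say $b_j$. In that case $\operatorname{med}(\alpha^j+\xi^j)=b_j$, and the last expectation is $\pm\mathbb Ee^{\mathrm ib\cdot\tau(c)}$. It vanishes for $b\ne0$ and equals one for $b=0$.

The left side is thus $\mathbf 1[\alpha=0]\,\hat\nu(\xi)$, which is also its value without the factor $1+\Psi$. Uniqueness of Fourier coefficients proves (b).

For (c), use $\operatorname{sign}\sin u=\sum_{m\text{ odd}}\frac2{\pi\mathrm im}e^{\mathrm imu}$. Put
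$$H_\nu(c)=2\Big(\frac2\pi\Big)^5\sum_{m\ge1\text{ odd}}\hat\nu(m)^5\,\frac{\sin mc}{m^5},$$
and let $H$ be the same series with $\hat\nu$ replaced by one. Conditioning on $c$ again leaves only frequencies with five equal entries. Therefore
$$\mathbb E[w\,\sigma_jv_{C_j}(u)]=\mathbb E[wH(c_j)],$$
$$\mathbb E[(1+\Psi)\,w\,\sigma_jv_{C_j}(u+z)]=\mathbb E[wH_\nu(\tau(c)_j)]=-\mathbb E[wH_\nu(c_j)].$$
Both series are odd. For $m\ge1$ we have $|\sin mc|\le m|\sin c|$ and $0\le\hat\nu(m)\le\hat\nu(1)$. Hence $H_\nu\ge0$ and $H(c)\ge(2/\pi)^5\sin c$ on $(0,\pi)$.

Given $Z_j$, the variable $t$ is normal with mean $Z_j/\sqrt\Delta$ and variance $1-1/\Delta$. Comparing its density at $t$ and $-t$ shows that $\mathbb E[w\mid Z_j]$ has the sign of $Z_j$, which is the sign of $c_j$. For $Z_j\in[1/2,1]$ this conditional mean is at least an absolute constant times $\Delta^{-1/2}$. So $\mathbb E[wH_\nu(c_j)]\ge0$ and $\mathbb E[wH(c_j)]\ge c_0/\sqrt\Delta$. Summing over $j$ proves (c). □

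We join the groups by a truncated product, as in pseudo-calibration [2]. The use of pairwise independence parallels [16]. Put $R=\lfloor\delta_0n/2\rfloor$ and $D=R/5$. For a real function $h$ on $\{\pm1\}^n$, define
$$W=\sum_{T\subseteq\mathcal G,\ |T|\le R}\ \prod_{g\in T}\Psi_g,\qquad\Lambda_uh=\mathbb E_z\big[W\,h(v(u+z))\big].$$

**Lemma 7** *For large $n$, the functionals $\Lambda_u$ have these properties:*

*(a) $\Lambda_u1=1$, and $\mathbb E_u\Lambda_uh=\mathbb Eh$ for every $h$.*

*(b) If $h$ has degree at most $D$, then $\Lambda_u(h^2)\ge0$ and $\mathbb E_u(\Lambda_uh)^2\le\|h\|_2^2$.*

*(c) $\mathbb E_u[v_i(u)\Lambda_uv_i]\ge1-2/\sqrt M$ for all $i$, and $\mathbb E_u[w_g(u)\Lambda_u\phi_g]\le0$ for all $g\in\mathcal G$.*

*Proof* By Lemma 1(b), every nonempty $T$ in the sum contains a group with at most two shared sites. Integrate the variables $z_i$ at its other sites, keeping either $u$ or $u+z$ fixed. Each of these vectors is independent of $z$. By Lemma 6(b), the term of $T$ vanishes in both cases. This proves (a).

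For (b), we adapt the argument of Grigoriev [13] and Schoenebeck [24]. Fix $u$ and use the expansion in Lemma 6(a). Independently for each cell $C$, choose $\xi_C=\xi$ with probability $a_\xi$, and then draw an angle $\beta_C$ with density $1+\cos(\beta-\vartheta_\xi)$. With the remaining probability, discard the cell.

Call $\alpha\in\mathbb Z^n$ *derivable* if $\alpha=\sum_Cm_C\xi_C$ with integers $m_C$, where the nonzero terms belong to retained cells of at most $R$ groups. If the nonzero terms of an integer combination occupy exactly the groups of $T$, with $|T|\le2R$, then the combination has at least
$$3|T|-\operatorname{sh}(T)\ge0.8|T| \tag{10}$$
nonzero entries. A derivable vector therefore has a unique representation. Put $\lambda(\alpha)=\exp(\mathrm i\sum_Cm_C\beta_C)$ for derivable $\alpha$, and $\lambda(\alpha)=0$ otherwise.

Given $\xi_C=\xi$, the mean of $e^{\mathrm im\beta_C}$ is $e^{\mathrm im\vartheta_\xi}/2$ for $m=\pm1$ and zero for $|m|\ge2$. Expanding the cosines in $W$ thus gives
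$$\mathbb E_z[We^{\mathrm i\alpha\cdot\omega}]=\mathbb E\lambda(\alpha). \tag{11}$$

Consider vectors with at most $D$ nonzero entries, and relate two of them if their difference is derivable. By (10), such a difference uses at most $2.5D=R/2$ groups. The relation is therefore an equivalence relation. Within a class we have $\lambda(\alpha-\alpha'')=\lambda(\alpha-\alpha')\lambda(\alpha'-\alpha'')$. Hence the matrix $(\lambda(\alpha-\alpha'))$ is a direct sum of positive semidefinite matrices of rank one.

By (11), $\mathbb E_z[W|F|^2]\ge0$ for every trigonometric polynomial $F(\omega)$ with these frequencies. The function $h(v(u+z))$ is an $L^2$ limit of such polynomials, and $W$ is bounded. So $\Lambda_u(h^2)\ge0$. Applying this to $h-\Lambda_uh$ gives $(\Lambda_uh)^2\le\Lambda_u(h^2)$, and (a) completes the proof of (b).

For (c), we claim that
$$\Lambda_uh=\mathbb E_z[(1+\Psi_g)\,h(v(u+z))] \tag{12}$$
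if $h$ involves only the sites of $V_g$. Let $T$ contain $t\ge1$ groups other than $g$. By Lemma 6(b), its term vanishes unless each of these has at least three shared sites in $T\cup\{g\}$. Suppose that they do. Lemma 1(b), applied to $T\setminus\{g\}$, shows that $g$ also has a shared site. Thus $3t+1\le2.2(t+1)$, which forces $t=1$. But then two groups share three sites, contrary to Lemma 1(b). This proves (12), and Lemma 6(c) gives the second inequality in (c).

We also have $\Lambda_uv_i=\mathbb E_zv_i(u+z)$. This follows from (12) and Lemma 6(b), or from the proof of (a) if $i$ lies in no group. Represent $z_i$ in $[-\pi,\pi]$. The signs $v_i(u)$ and $v_i(u+z)$ differ with probability $\mathbb E|z_i|/\pi$. Since $2\,\mathbb Ez_i^2/\pi^2\le\mathbb E(1-\cos z_i)\le2/M$, this probability is at most $1/\sqrt M$. □

### 4.4 The size bound

**Theorem 1** *For every $\eta\in(0,1)$ there are $c,\delta>0$ and $\Delta$ such that the following holds for all sufficiently large $N$. There is a polynomial $f$ of degree six in $N$ variables that satisfies (5) and whose Hessian adjacency graph has degree at most $50\Delta$. Every convex reformulation (1) of $f(x)\le t$ with type $(d,r)$ and accuracy $\delta N$ satisfies*
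$$r\,\big(2^{q+1}d\,|K|\big)^d\ge2^{cN}.$$

*Proof* Take $f$ from (3). Put $\beta=c_0\kappa$, $\delta=\beta^2/48$ and $\rho=1-1/\sqrt M$. Fix $\Delta$ so large that Lemmas 1 and 6 apply and $3/\sqrt M\le\beta^2/16$. This is possible because $M$ grows like a power of $\Delta$, while $1/\beta$ grows like $\log^2\Delta$.

Let $w_g(u)=0$ for $g\notin\mathcal G$. In (6), take $\varepsilon=\delta N\le\beta^2n/16$, $X=(v(u),-\beta w(u))$ and $Y=(v,0)$ with $v\in\{\pm1\}^n$. The point $X$ takes finitely many values. We obtain
$$S(u,v)=\varepsilon+\sum_i(1-v_i(u)v_i)+\frac{\beta^2}2|w(u)|^2-\kappa\beta\sum_{g\in\mathcal G}w_g(u)\big(\phi_g(v(u))-\phi_g(v)\big),$$
and $0\le S\le6n$ by (5).

Let $\Pi$ truncate functions of $v$ to degree at most $D$. For a bounded measurable function $S'(u,v)$, define
$$\mathcal L(S')=\mathbb E_u\Lambda_u\big(\Pi T_\rho S'(u,\cdot)\big).$$
The function $S$ has degree at most five in $v$. The noise multiplies $v_i$ by $\rho$ and $\phi_g$ by $\rho^5$. Lemmas 6(c) and 7, with $|\mathcal G|\ge n/2$, give
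$$\mathcal L(S)\le\varepsilon+\frac{3n}{\sqrt M}+|\mathcal G|\Big(\frac{\beta^2}2-\kappa\beta c_0\Big)\le-\frac{\beta^2n}8=-6n\delta. \tag{13}$$
By Lemma 2, $S/(6n)$ is a sum of at most $s=2^q|K|$ terms with values in $[0,1]$. We bound $\mathcal L$ from below on each term.

First let $S'=\operatorname{tr}(A(u)B(v))\le1$, with positive semidefinite factors of order $m$. We rescale the factors, in the spirit of [7]. Remove the common kernel of the $B(v)$, and choose $\bar B$ of largest determinant in their convex hull. After a congruence we have $\bar B=I$. Optimality gives $\operatorname{tr}B(v)\le m$, and $\operatorname{tr}A(u)=\operatorname{tr}(A(u)\bar B)\le1$.

Lemma 5 with $\delta_1=\delta_0/25$ gives $T_\rho B=\Sigma+E$, where $\Sigma$ is a $D/2$-square and $\|E\|_2\le Cm^2e^{-\gamma n}$. The function $\operatorname{tr}(A(u)\Sigma)$ is unchanged by $\Pi$ and is a sum of squares of polynomials of degree at most $D/2$. By Lemma 7(b),
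$$\mathcal L(S')\ge-\mathbb E_u\big[|A(u)|\,|\Lambda_u\Pi E|\big]\ge-Cm^2e^{-\gamma n}. \tag{14}$$

Next let $S'$ have rank at most $d+1$. Choose a basis of its row space that consists of rows and has maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cubes of side at most $\tau=\delta/(2s(d+1))$. Replace all rows in each small cube by one of them.

The new matrix has entries in $[0,1]$ and at most $m=\lceil2/\tau\rceil^{d+1}$ distinct rows. It therefore has diagonal positive semidefinite factors of order $m$, and (14) applies. Its difference from $S'$ is a sum of at most $d+1$ products $a(u)b(v)$ with $|a|\le\tau$ and $|b|\le1$. By Lemma 7(b), the replacement changes $\mathcal L$ by at most $(d+1)\tau=\delta/(2s)$.

Summing over all terms and using (13), we get
$$\frac\delta2\le Cs\,\max\Big\{r+1,\ \lceil4s(d+1)/\delta\rceil^{d+1}\Big\}^2e^{-\gamma n}.$$
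Hence $e^{\gamma n}\le\big(r(2ds)^d\big)^{C'}$ for a constant $C'$ that depends only on $\eta$. This proves the theorem. □

**Corollary 1** *For the polynomials of Theorem 1, reformulations with accuracy $\delta N$ obey the following bounds.*

1. *If $q=0$ and all blocks have bounded dimension, there are $2^{\Omega(N)}$ blocks. In particular, a linear formulation has $2^{\Omega(N)}$ inequalities.*
2. *A semidefinite formulation without binary variables has order $2^{\Omega(N)}$.*
3. *If $q=0$ and both $|K|$ and $r$ are polynomial in $N$, then $d=\Omega(N/\log N)$.*
4. *If $d$ is bounded and both $|K|$ and $r$ are polynomial in $N$, then $q=\Omega(N)$.*

*Proof* Substitute the respective assumptions in Theorem 1. □

The first two bounds are optimal up to the constant in the exponent. By (5), the tangent planes at a grid of spacing at most $\sqrt\delta$ have accuracy $\delta N$, and there are $2^{O(N)}$ of them. The third is optimal up to the logarithm, since the epigraph itself is a block of dimension $N+1$. The fourth is attained by piecewise linear underestimation of the $O(N)$ univariate terms from Sect. 3, with a constant number of pieces each.

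## 5 Hessian graphs that allow small blocks

The Hessian graph in Sect. 3 is random. The next theorem shows that its shape matters. The proof uses the shifting idea of Baker [1].

**Theorem 2** *Let $f$ be twice continuously differentiable on $[-1,1]^N$, with $\mu I\preceq\nabla^2f\preceq LI$ and $\mu>0$. Let its Hessian graph have degree at most $\Delta$, where $\Delta\ge1$. Suppose there are $h$ partitions of the variables into parts of size at most $d$, such that each edge is cut by at most a fraction $p=\mu/(2^{2\Delta+1}\Delta L)$ of them. Then $f$ is a sum of at most $(h+2^\Delta+1)N$ convex functions of at most $d$ variables each.*

*Proof* Let $x^J$ be $x$ with the coordinates outside $J$ set to zero. Put $f_Q(x)=\sum_{J\subseteq Q}(-1)^{|Q\setminus J|}f(x^J)$, so that $f(x^J)=\sum_{Q\subseteq J}f_Q(x)$. A mixed difference in two nonadjacent variables vanishes. Hence $f_Q=0$ unless $Q$ is a clique, and $\nabla^2f_Q$ has operator norm at most $2^{\Delta+1}L$.

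Let $p_Q\le\Delta p<1$ be the fraction of partitions that cut the clique $Q$. Some partition leaves $Q$ intact, so $|Q|\le d$. Averaging over the partitions $\pi$ gives
$$f(x)=f(0)+\frac1h\sum_\pi\sum_{J\in\pi}\Big(f(x^J)-f(0)-\frac\mu2|x^J|^2\Big)+\sum_{Q\ne\emptyset}p_Qf_Q(x)+\frac\mu2|x|^2.$$
The terms in parentheses are convex. So are the functions $p_Qf_Q+2^{-\Delta-1}\mu|x^Q|^2$. Each variable lies in at most $2^\Delta$ cliques, so the last term supplies these added squares and leaves a convex separable remainder. □

For example, let the Hessian graph be a subgraph of the grid $\mathbb Z^m$. Tile the grid by cubes of side $h=\lceil1/p\rceil$ and take the $h$ diagonal shifts of the tiling. Each edge is cut exactly once. For fixed $m$ and $L/\mu$, this gives an exact convex reformulation with $O(N)$ blocks of bounded size, even when the graph is connected.

## 6 Conclusions and future work

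The loss of convexity noted in [19] cannot always be repaired at polynomial cost. Sparsity, low degree and a condition number close to one do not guarantee a small convex reformulation. This remains true with arbitrary low-dimensional blocks, semidefinite cones and a small fixed relative error. On grid-like Hessian graphs, however, well-conditioned constraints can be split into blocks much smaller than the connected components.

Theorem 1 concerns formulations that are accurate on the whole box. It does not bound the number of MIP runs for one given objective, where accuracy near the optimum may suffice. The result is also asymptotic: the proof gives a very large $\Delta$ and very small $c$ and $\delta$.

Three questions remain. The construction does not cover degrees three to five. It is random, and a deterministic example would be of interest. Finally, we do not know whether the logarithm in the bound on the block size can be removed.
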